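# Error Propagation in Distillation Decision Trees: The Critical Dimension Is Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A distillation decision tree (DDT) explains a black-box prediction by the decision path of the input. The tree is fitted to random pseudo data, and each split inherits the errors of its ancestors. We ask how many steps of the path can be trusted. For a generic smooth teacher with $p$ covariates and $n$ uniform pseudo samples, we determine this number up to a term bounded in probability. It is $\frac12\log_2 n$ for $p=1$, $\frac23\log_2 n$ for $p=2$, $\log_2 n-\frac32\log_2\log_2 n$ for $p=3$, and $\log_2 n$ for $p\ge4$. Below dimension three, errors made near the root end the agreement while the nodes still hold abundant data. Above it, the path is correct until the data run out. In dimension three, all levels contribute equally and the accumulated error obeys a central limit theorem. We also determine how much depth is gained by drawing fresh pseudo data at each node.

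**Keywords:** Knowledge distillation, Decision tree, Error propagation, Structure stability, Cube-root asymptotics.

## 1 Introduction

Distillation replaces a black-box teacher by a transparent student trained on the teacher's outputs. When the student is a decision tree, the explanation of an individual prediction is the list of conditions along its path. Such an explanation is useful only as far as it would survive a new draw of the pseudo data.

Lu and Lee (2022) named this student the distillation decision tree and studied the convergence of its splits. They also drew attention to the *dependency chains* of top-down induction: an error in one split changes the region in which the next is fitted. They argued that variance inflates along these chains. For that reason they rejected the *all-at-once algorithm*, which grows the whole tree from one pseudo dataset, in favor of resampling at each node. They did not quantify the propagation. This leaves a natural question: **at what depth does the path of a typical input leave the path that unlimited pseudo data would give?**

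Earlier results stop short of this question. For a single regression split, Bühlmann and Yu (2002) and Banerjee and McKeague (2007) obtained cube-root limits of the type studied by Kim and Pollard (1990). Scornet et al. (2015) and Bastani et al. (2017) compared empirical and population trees at a fixed depth. Domingos and Hulten (2000) measured disagreement through the path of a random input, an idea that we adopt, but their attributes are discrete and have no threshold errors to propagate. Zhou et al. (2018) and Tran and Hooker (2026) assess a split conditionally on its ancestors. Work at growing depth, including Cattaneo et al. (2022) and Xu et al. (2026), concerns prediction error and end cuts.

We answer the question for unmodified CART splitting with data reused at every level. To our knowledge, these are the first matching upper and lower bounds on the depth of agreement with the population tree for continuous covariates. They hold for a dense $G_\delta$ set of $C^3$ teachers, without additivity, monotonicity or forced balance.

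Section 2 introduces the trees and teachers. Section 3 states the main results. Section 4 treats resampling, Section 5 works out two examples, and Section 6 concludes. Appendix A contains the proofs.

## 2 Distillation Decision Trees and Their Paths

Throughout, $\log$ has base two, and $f_i,f_{ij}$ denote partial derivatives of the teacher $f:[0,1]^p\to\mathbb R$.

### 2.1 Splitting Criterion and Tree Induction

A split $(j,t)$ cuts a box $B$ at the value $t$ of covariate $j$. Let $q$ be the fraction of the volume on the left, and let $\mu_l,\mu_r$ be the means of $f$ on the two sides. The gain under the sum of squared errors criterion (Breiman et al., 1984) is

$$G_B(j,t)=q(1-q)(\mu_r-\mu_l)^2. \tag{1}$$

- **Exact tree.** Starting from $[0,1]^p$, split every node by maximizing (1).
- **All-at-once DDT.** Draw $X_1,\dots,X_n$ independently and uniformly, and label them by $f(X_i)$. At each node maximize the sample version of (1), stopping when one point remains. The threshold may lie anywhere in the optimal gap between sample points.

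**Definition 2.1 (Stable depth).** The path of $x$ is the sequence of pairs (split covariate, side taken) from the root. The stable depth $D_n(x)$ is the length of the common initial segment of its paths in the DDT and the exact tree. We write $D_n'(x)$ for the same quantity between two independent DDTs.

### 2.2 Regular Teachers

**Definition 2.2 (Regular teacher).** A teacher $f\in C^3([0,1]^p)$ is regular if it satisfies the following conditions.

- **(R1) No flat marginal.** On every box, possibly degenerate, and along every side of positive length, the average of $f$ over the other coordinates is nonconstant.
- **(R2) Unique optimal splits.** Each node of the exact tree has a unique optimal split, at which $\partial_t^2G<0$.
- **(R3) Nondegenerate derivatives.** Almost everywhere, $f_j\ne0$ for all $j$, and $f_jf_{ii}\ne3f_if_{ij}$ for all $i\ne j$.

We also call $f(x)=\sum_j a_jx_j$ regular if all $a_j\ne0$ and no ratio $|a_i/a_j|$, $i\ne j$, is an integer power of two.

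The second part of (R3) prevents two covariates from approaching a tie along a branch.

**Proposition 2.3.** *The regular teachers contain a dense $G_\delta$ subset of $C^3([0,1]^p)$.*

The proof is in Appendix A.1.

### 2.3 Geometry of the Exact Tree

Fix $x$. Let $R_k$ be the exact node of depth $k$ containing $x$, let $(j_k,s_k)$ be its split, and let $q_k$ be the relative position of that split. Put $h_k=2^{-k/p}$. The distance $d(B,B')$ is the largest distance between corresponding faces of two boxes.

If $j_k=1$, put $\tau_k=1-|x_1-s_k|/w$, where $w$ is the first side length of $R_{k+1}$. Otherwise put $\tau_k=0$. Constants $c,C,\eta>0$ may depend on $f$ and $x$, but not on $n$ or $k$.

**Lemma 2.4.** *For a regular teacher and almost every $x$, the following hold.*

*(a) All sides of $R_k$ lie in $[ch_k,Ch_k]$. Also $q_k\in[c,1-c]$ and $|q_k-\frac12|\le Ch_k$.*

*(b) If $d(B,R_k)\le\eta h_k$, then $B$ has a unique optimal split $(j_k,s(B))$, where $s$ is continuously differentiable in the faces of $B$. Moreover,*

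$$G_B(j_k,s(B))-G_B(j,t)\ge\begin{cases}ch_k^2,&j\ne j_k,\\ c(t-s(B))^2,&j=j_k,\end{cases} \tag{2}$$

$$|s(B)-s_k-\bar\delta|\le Ch_k\,d(B,R_k), \tag{3}$$

*where $\bar\delta$ is the mean displacement of the two faces in coordinate $j_k$.*

*(c) The levels with $\tau_k\ge1/3$ have positive lower density.*

The proof is in Appendix A.2. For linear functions, midpoint splitting and the alternation of covariates are known (Wycoff, 2024; see also Mei et al., 2026).

## 3 Stability of Decision Paths

### 3.1 Propagation of Split Errors

Let $\hat R_k$ be the DDT node reached by the same sequence of left and right turns as $R_k$. Let $\delta_k\in\mathbb R^{2p}$ list the displacements of its faces from those of $R_k$, and put $e_k=\|\delta_k\|_\infty$. Let $u_k$ be the linear interpolation, at $x_1$, of the two displacements in the first coordinate. Thus $x_1+u_k$ has the same relative position in $\hat R_k$ as $x_1$ has in $R_k$.

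A node of depth $k$ holds about $m_k=n2^{-k}$ points. The scale of its own split error is

$$\sigma_k=h_km_k^{-1/2}\quad(p=1),\qquad \sigma_k=h_km_k^{-1/3}=n^{-1/3}2^{k(1/3-1/p)}\quad(p\ge2).$$

The teacher has no noise, but when $p\ge2$ the other covariates act as noise for the one being split. By (3), a new threshold inherits approximately the average error of two faces. This suggests the four cases in Table 1.

**Table 1: Accumulated error at depth $k$, and stable depth.**

| Case | Dominant errors | Error scale $r_n$ | Depth $K_n$ |
|---|---|---|---|
| $p=1$ | first levels | $n^{-1/2}$ | $\frac12\log n$ |
| $p=2$ | first levels | $n^{-1/3}$ | $\frac23\log n$ |
| $p=3$ | all levels | $\sqrt k\,n^{-1/3}$ | $\log n-\frac32\log\log n$ |
| $p\ge4$ | last levels | $\sigma_k$ | $\log n$ |

**Theorem 3.1 (Error propagation).** *Let $f$ be regular. For almost every $x$, and every sequence $k=k_n\to\infty$ with $K_n-k\to\infty$, the following hold.*

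*1) With probability tending to one, $\hat R_i$ is split on $j_i$ for all $i<k$. Moreover, $\max_{i\le k}e_i=O_P(r_n)$ and $r_n=o(h_k)$.*

*2) If $p\le3$, the scale $r_n$ is exact: for every $\varepsilon>0$,*

$$\limsup_n\ \sup_{a\in\mathbb R}P(|u_k-a|\le\varepsilon r_n)\le C\varepsilon. \tag{4}$$

*3) If $p=3$, there are deterministic $b_k\asymp\sqrt k$ such that $n^{1/3}u_k/b_k\Rightarrow N(0,1)$.*

The proof is in Appendix A.4. Its main difficulty is that an unbounded number of dependent splits use the same data. We bracket the true errors between two recursions, each driven by independent variables.

### 3.2 Stable Depth

**Theorem 3.2 (Stable depth).** *Let $f$ be regular, and let $X$ be uniform and independent of the pseudo data. With $K_n$ as in Table 1,*

$$D_n(X)=K_n+O_P(1),\qquad D_n'(X)=K_n+O_P(1).$$

The proof is in Appendix A.5.

At depth $K_n$, the nominal node size $n2^{-K_n}$ is $n^{1/2}$, $n^{1/3}$, $(\log n)^{3/2}$ and $1$ in the four cases. Inherited error therefore costs an unbounded number of levels exactly when $p\le3$. With four or more covariates, all but $O_P(1)$ steps of a typical path in the fully grown tree are correct.

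## 4 Sampling Strategy

We now resample at every node, as in Algorithm 1 of Lu and Lee (2022), with one stump per node. Fix $\alpha\in[0,1]$. At level $k$, draw a fresh uniform sample of size $\lceil n2^{(1-\alpha)k}\rceil$, and let each node use the points inside it. A node with fewer than two points is a leaf. The nominal node size is $n2^{-\alpha k}$, so $\alpha=0$ gives every node about as much data as the root.

**Theorem 4.1 (Stable depth under resampling).** *If $\alpha p<3$, Theorem 3.2 holds for this algorithm with $K_n=\frac12\log n$ for $p=1$ and $K_n=\frac p3\log n$ for $p\ge2$.*

The proof is in Appendix A.6.

For $p\le2$, even $n$ fresh points at every node gain only $O_P(1)$ levels. The gain is $\frac32\log\log n$ for $p=3$ and $(\frac p3-1)\log n$ for $p\ge4$. When only one path is needed and $\alpha>0$, the nominal node sizes sum to $O(n)$. Path-based sampling thus obtains this gain with a nominal budget of the same order as the all-at-once algorithm.

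## 5 Case Studies on Linear Teachers

**One covariate.** For $f(x)=x$, formula (A.13) at the root gives

$$\sqrt n\,(\hat s_0-\tfrac12)\Rightarrow N(0,\tfrac1{12}).$$

The rate $n^{-1}$ stated in Theorem 3.3 of Lu and Lee (2022) therefore does not hold in general for the ordinary squared error criterion. Their argument uses a different criterion, in which observations are weighted by their spacings.

**Three covariates.** Let $f(x)=x_1+2^{-1/3}x_2+2^{-2/3}x_3$. The exact tree bisects the covariates cyclically. At levels divisible by three, the constants of Lemma A.2 are

$$\kappa=\tfrac14,\qquad \gamma^2=\tfrac1{12}(2^{-2/3}+2^{-4/3}),\qquad \beta=(\gamma/\kappa)^{2/3}\approx1.11.$$

By the ergodic theorem for the doubling map, $\tau_i^2$ averages to $1/3$ over these levels for almost every $x$. Hence (A.14) gives

$$n^{1/3}u_k/\sqrt k\Rightarrow N\big(0,\beta^2\operatorname{Var}(Z)/9\big),$$

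where $Z$ has Chernoff's distribution, defined in (F4) below.

## 6 Conclusion

For $p\ge2$, a cycle through the covariates halves each side of a node, which doubles the relative size of an inherited error. The same cycle divides the data by $2^p$, which multiplies the relative size of a new error by $2^{p/3}$. These effects balance at $p=3$, and this balance determines the reproducible length of an explanation.

The results are asymptotic for a fixed teacher, and the bounded terms depend on $f$ and $p$. They do not cover classification or discontinuous teachers such as random forests.

## A Proofs

We extend $f$ to a $C^3$ function on $\mathbb R^p$ and use four published facts.

- **(F1)** For a pointwise measurable VC class with square-integrable envelope $F$, $E\sup_\phi|\sqrt n(P_n-P)\phi|^2\le C\,PF^2$, where $C$ depends only on the VC index. The class is Donsker (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.5.2).
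- **(F2)** The total variation distance between $\mathrm{Bin}(n,v)$ and $\mathrm{Poisson}(nv)$ is at most $v$ (Barbour and Hall, 1984).
- **(F3)** Independent centered variables $Y_i$ can be coupled with independent centered normal variables $Y_i'$ of the same variances so that $E\max_l|\sum_{i\le l}(Y_i-Y_i')|^4\le C\sum_iEY_i^4$ (Sakhanenko, 1985).
- **(F4)** For two-sided Brownian motion $\mathbb B$, the maximizer $Z$ of $\mathbb B(t)-t^2$ is almost surely unique. It is symmetric, has a bounded density and has all moments (Groeneboom, 1989).

### A.1 Proof of Proposition 2.3

We obtain each condition from countably many open dense sets and apply Baire's theorem.

For (R1), restrict to sides of length at least $1/l$. This condition is open by compactness. It is dense because it holds for every polynomial plus $\varepsilon\sum_je^{x_j}$ with $\varepsilon\ne0$.

For (R3), multiply together all the $f_j$ and all the $f_jf_{ii}-3f_if_{ij}$. The condition that this product vanish on a set of measure less than $1/l$ is open. It holds for every polynomial whose product is nonzero at the origin, and these polynomials are dense.

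For (R2), list the nodes in breadth-first order. By the implicit function theorem, the condition on the first $l$ nodes is open, and their splits vary continuously with $f$. Suppose it holds, and let $(j,s)$ be an interior optimal split of the next node $R$. Write

$$G_R(j,t)=\frac{\Phi(t)^2}{q(1-q)},\qquad \Phi(t)=\frac1{|R|}\int_{R\cap\{y_j\le t\}}(f-\mu_R),$$

where $\mu_R$ is the mean on $R$. Add to $f$ a smooth function $\varepsilon\chi'(y_j)\chi_0(y_{-j})$ compactly supported in the interior of $R$. Choose $\chi_0$ with mean one, a bump $\chi\ge0$ such that $\chi/\sqrt{q(1-q)}$ has a unique nondegenerate maximum at $s$, and $\varepsilon\ne0$ with $\varepsilon\Phi(s)\ge0$.

This adds a multiple of $\chi$ to $\Phi$ and leaves the other marginals unchanged. So $(j,s)$ becomes the unique nondegenerate optimum. The perturbation has integral zero, so the gain of each ancestor is unchanged near its optimal split. For small $\varepsilon$, all earlier splits therefore stay fixed. Density follows by induction. ∎

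### A.2 Proof of Lemma 2.4

**Step 1: Nodes shrink.** The closures of $R_k$ converge to a possibly degenerate box, and the means $\mu_{R_k}$ converge. By (1),

$$\max G_{R_k}\le2\|f\|_\infty|\mu_{R_{k+1}}-\mu_{R_k}|\to0.$$

The gain is continuous in the box and in $q$. All gains of the limiting box thus vanish, so all its marginals are constant. By (R1), which also holds for the regular linear teachers, it is a point.

**Step 2: Small boxes.** Assume that all $f_j(x)\ne0$. Consider a box with sides $w_j$ lying within a small distance $d$ of $x$. Let $F',F''$ be the derivatives of its $j$th marginal at the midpoint. Taylor expansion gives

$$\mu_r-\mu_l=\tfrac12w_j\big[F'+\tfrac13F''w_j(q-\tfrac12)+O(w_j^2)\big],$$

with the remainder controlled in $C^2$ as a function of $q$. Put $v_j=|f_j(x)|w_j$. The best split along $j$ then has gain $v_j^2(1+O(d))/16$ and position

$$q=\frac12+\frac{f_{jj}(x)}{12f_j(x)}w_j+O(w_jd). \tag{A.1}$$

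In every descendant of a sufficiently deep $R_{k_0}$, the chosen covariate has $v_j\ge\frac12\max_iv_i$, and $q\in[\frac13,\frac23]$. The ratio $\min_iv_i/\max_iv_i$ therefore never falls below the smaller of its initial value and $1/6$. Diameters decay geometrically, so the deviations $|q-\frac12|$ are summable. Consequently, descendants at depth $l$ have volume of order $2^{-l}$ and sides of order $h_l$, uniformly. This proves (a).

Let $w_{k,j}$ be the sides of $R_k$, and let $N_{k,j}$ count the splits on $j$ above it. Then $N_{k,j}=k/p+O(1)$, and $\omega_j(x)=\lim_k2^{N_{k,j}}w_{k,j}$ exists and is positive. With $\vartheta_j=\log(|f_j|\omega_j)$,

$$\log\big(|f_j(x)|w_{k,j}\big)=\vartheta_j(x)-N_{k,j}+O(h_k). \tag{A.2}$$

**Step 3: Limiting ties have measure zero.** We claim that $\vartheta_i-\vartheta_j\notin\mathbb Z$ almost everywhere for $i\ne j$. For a regular linear teacher this is immediate, since $\omega_j=1$.

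Otherwise, let $x$ satisfy (R3), take $k$ large, and follow the branch of any $y\in R_k$. Suppose a split on $r$ below level $k$ changes the side length from $w$ to $w'$ and moves the center by $\Delta=\pm w/4+O(w^2)$. By (A.1),

$$\ln\frac{2w'}w=-\frac{2f_{rr}(x)}{3f_r(x)}\Delta+O(wh_k).$$

The centers converge to $y$. Summing along the branch gives, uniformly on $R_k$,

$$\ln\omega_r(y)=\text{const}-\frac{2f_{rr}(x)}{3f_r(x)}y_r+O(h_k^2).$$

Thus $(\ln2)(\vartheta_i-\vartheta_j)$ is within $O(h_k^2)$ of an affine function whose coefficient of $y_i$ is

$$\frac{f_{ii}(x)}{3f_i(x)}-\frac{f_{ij}(x)}{f_j(x)}\ne0.$$

The set $\{\vartheta_i-\vartheta_j\in\mathbb Z\}$ therefore occupies a fraction $O(h_k)$ of $R_k$. By Step 1 the nodes generate the Borel sets, and Lévy's zero–one law proves the claim.

**Step 4: Perturbed boxes.** Rescale by setting

$$g(y)=\big(f(x+h_ky)-f(x)\big)/h_k. \tag{A.3}$$

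On bounded sets, $g$ is within $O(h_k)$ of a linear function in $C^3$. The rescaled gain is thus within $O(h_k)$ of

$$q(1-q)f_j(x)^2w_j^2/4 \tag{A.4}$$

in $C^2$, jointly in $q$ and the faces. By (A.2) and Step 3, the maxima for different covariates are uniformly separated when $k$ is large and $\eta$ is small. Together with strict concavity in $q$, this gives (2).

The maximizer of (A.4) is $1/2$ for every box. By the implicit function theorem, the true maximizer is $1/2+O(h_k)$ and its gradient in the faces is $O(h_k)$. This gives (3). At the finitely many remaining levels, (b) follows from (R2), compactness and the implicit function theorem.

**Step 5: The weights.** Take $x$ uniform. Given $R_k$, it goes left with probability $q_k\to1/2$. By the martingale strong law, asymptotically half the splits on covariate 1 reverse the direction taken at the previous split on that covariate. At large depth, each reversal gives $\tau\ge1/3$ at that previous split. Since $N_{k,1}=k/p+O(1)$, (c) follows. ∎

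### A.3 Two Lemmas on Empirical Splits

Fix $x$ as in Lemma 2.4. Both lemmas are uniform over boxes in the unit cube, so they apply to boxes chosen from the same data.

**Lemma A.1.** *If $m_k\ge1$, there is a random variable $W_k\ge1$ with $EW_k^2\le C$ and the following property. On $\{W_k\sigma_k\le h_k\}$, every empirically optimal split of every box with $d(B,R_k)\le\eta h_k$ uses covariate $j_k$, and its threshold satisfies*

$$|\hat s-s(B)|\le W_k\sigma_k+\sqrt{W_k\sigma_k\,d(B,R_k)}.$$

*Proof.* Use the coordinates of (A.3), and write $m=m_k$ and $j=j_k$. Let $\nu$ give mass $1/m$ to each sample point. Its mean is Lebesgue measure $\lambda$ on the rescaled cube. All relevant boxes lie in a subset $Q$ of this cube with bounded diameter. For deterministic $S\subset Q$, (F1) gives

$$E\|\nu-\lambda\|_S^2\le\frac{C\lambda(S)}m,\qquad \|\nu-\lambda\|_S:=\sup_{\text{boxes }B'\subset S}\ \max_{\phi\in\{1,g\}}|(\nu-\lambda)(\phi1_{B'})|. \tag{A.5}$$

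Put

$$U=\sqrt m\,\|\nu-\lambda\|_Q,\qquad V=\sup_{r\ge m^{-1/3}}\frac{\|\nu-\lambda\|_{Q\cap\{|y_j-s_k|\le r\}}}{rm^{-1/3}}.$$

Then $EU^2\le C$. Summing (A.5) over dyadic values of $r$ gives $EV^2\le C$.

Let $\Gamma_B=\lambda(B)G_B$, and let $\hat\Gamma_B$ be its version under $\nu$. Each is a signed sum of three terms $b^2/a$, where $a$ is the mass and $b$ is the integral of $g$ on $B$ or one of its children. The function $b^2/a$ is Lipschitz on the cone $|b|\le Ca$. Hence

$$|\hat\Gamma_B-\Gamma_B|\le CUm^{-1/2} \tag{A.6}$$

for all $B\subset Q$ and all splits.

Take $W_k=C_0(1+U+V)$ with $C_0$ large. On the stated event, $Um^{-1/2}\le1/C_0$. By (2) and (A.6), the empirical split uses $j$, and both children have mass bounded below.

In this range we may expand each $b^2/a$ to second order. Write $s=s(B)$, and set $\psi_B=(\mu_r-\mu_l)(\mu_l+\mu_r-2g)$, with the means taken at the split $s$. The expansion gives

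$$\begin{aligned}\hat\Gamma_B(t)-\hat\Gamma_B(s)={}&\Gamma_B(t)-\Gamma_B(s)+(\nu-\lambda)\big[\psi_B1_B(1_{y_j\le t}-1_{y_j\le s})\big]\\&+O\big(|t-s|Um^{-1/2}+U^2/m\big).\end{aligned} \tag{A.7}$$

Put $\ell=|\hat s-s|$, and let $\rho$ be the rescaled distance from $B$ to $R_k$. By (3), $|s-s_k|\le C\rho$. Optimality of $\hat s$ and (2) now give

$$c\ell^2\le CVm^{-1/3}(m^{-1/3}+\rho+\ell)+C\ell Um^{-1/2}+CU^2/m.$$

Solving for $\ell$ and undoing the scaling proves the lemma for $p\ge2$.

For $p=1$, we have $\psi_B(s)=\Gamma_B'(s)=0$. Integration by parts bounds the empirical term in (A.7) by $C|t-s|Um^{-1/2}$. Hence $\ell\le CUm^{-1/2}$. ∎

For $p\ge2$, in the same coordinates, define

$$\kappa_k=-\tfrac12\Gamma_{R_k}''(s_k),\qquad \gamma_k^2=\int_{R_k\cap\{y_{j_k}=s_k\}}\psi_{R_k}^2,\qquad \beta_k=(\gamma_k/\kappa_k)^{2/3}.$$

We have $\kappa_k\asymp1$ and $\beta_k\le C$. Also $\beta_k\ge c$ for large $k$, since $g$ approaches a linear function with all slopes nonzero.

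Given independent two-sided Brownian motions $\mathbb B_k$, let $A_k(z)$ be the largest maximizer of

$$\theta\mapsto\gamma_k\mathbb B_k(\theta)-\kappa_k(\theta-z)^2.$$

Adding the optimality inequalities at two values of $z$ shows that $A_k$ is nondecreasing. By stationary increments and scaling, $A_k(z)-z$ has the law of $\beta_kZ$ for each fixed $z$.

**Lemma A.2.** *Let $p\ge2$, $N=N_n\to\infty$ and $\varepsilon=1/N$. Let $I$ be a deterministic set of at most $N$ levels whose values $\sigma_k$ have bounded ratios. Suppose $m_*=\min_Im_k$ grows faster than every power of $N$.*

*The sample can be coupled with independent $(\mathbb B_k)_{k\in I}$ so that the following holds with probability tending to one. Whenever $k\in I$, the split $(j_k,\hat s)$ is empirically optimal in $B$, and $d(B,R_k)$, $|s(B)-s_k|$ and $|\hat s-s_k|$ are at most $N\sigma_k$, we have*

$$A_k(z-\varepsilon)-\varepsilon\le\frac{\hat s-s_k}{\sigma_k}\le A_k(z+\varepsilon)+\varepsilon,\qquad z=\frac{s(B)-s_k}{\sigma_k}. \tag{A.8}$$

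*Proof.* **Localization.** In rescaled coordinates, trim $R_k$ by moving each face inward by $m^{-1/6}$, and call the result $R_k^\circ$. For $|\theta|\le3N$, put

$$Y_k(\theta)=m^{2/3}(\nu-\lambda)\big[\psi_{R_k}1_{R_k^\circ}(1_{y_j\le s_k+\theta m^{-1/3}}-1_{y_j\le s_k})\big].$$

With probability tending to one, (A.7) applies at all levels of $I$. Multiply it by $m^{2/3}$ and take $t=s_k+\theta m^{-1/3}$. The right side becomes $Y_k(\theta)-Y_k(z)-\kappa_k(\theta-z)^2$, up to the following errors, which are uniform in $B$ and $\theta$.

- The quadratic approximation of $\Gamma_B$ contributes $O(N^3m^{-1/3})$.
- The remainder in (A.7) contributes $O(NUm^{-1/6}+U^2m^{-1/3})$.
- Replacing $\psi_B$ by $\psi_{R_k}$ contributes $O(VN^2m^{-1/3})$.
- Trimming removes at most $2p$ boxes inside a deterministic set of volume $O(Nm^{-1/2})$. By (A.5), this contributes $O(\sqrt N\,m^{-1/12})$ in mean.

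The sum of these errors over $I$ is $o_P(\varepsilon^2)$.

**Independence.** In the original coordinates, $Y_k$ uses only points of $R_k^\circ$ within $3N\sigma_k$ of the $k$th splitting hyperplane. An earlier splitting hyperplane does not meet the interior of $R_k$. Its distance from $R_k^\circ$ is therefore at least $h_km_k^{-1/6}=\sigma_km_k^{1/6}$. So the slabs used at different levels are disjoint for large $n$.

Their total volume is $O(Nm_*^{-1/3})=o(1)$. By (F2), with probability tending to one the sample on their union equals a Poisson process of intensity $n$. After this replacement, the $Y_k$ are independent and have independent increments.

**Gaussian approximation.** The jumps of $Y_k$ are $O(m^{-1/3})$, and its variance per unit time is $\gamma_k^2+O(m^{-1/6})$. On a grid of mesh $m^{-1/3}$, the fourth moments of its increments sum to $O(Nm^{-1/3})$. Apply (F3) on the grid and Doob's inequality between grid points. Adjusting the variances to $\gamma_k^2$ per unit time costs $O(\sqrt N\,m^{-1/12})$ in $L^2$. We obtain independent couplings with

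$$E\sup_{|\theta|\le3N}|Y_k(\theta)-\gamma_k\mathbb B_k(\theta)|\le CNm^{-1/12}.$$

**Comparison of maximizers.** With probability tending to one, $\hat\theta=(\hat s-s_k)/\sigma_k$ now maximizes $\gamma_k\mathbb B_k(\theta)-\kappa_k(\theta-z)^2$ on $[-3N,3N]$ to within $2\kappa_k\varepsilon^2$, simultaneously for all $k$ and $B$ in the statement. By monotonicity and Chebyshev's inequality at $z=\pm(N+1)$, all the values $A_k(z\pm\varepsilon)$ lie in this window with probability $1-O(1/N)$.

Add the approximate optimality inequality for $\hat\theta$ to the exact one for $A_k(z+\varepsilon)$. The Brownian terms cancel, leaving

$$2\kappa_k\varepsilon\big(\hat\theta-A_k(z+\varepsilon)\big)\le2\kappa_k\varepsilon^2.$$

This is the upper bound in (A.8). The lower bound is symmetric. ∎

### A.4 Proof of Theorem 3.1

Let $T$ be the first level $i$ at which $m_i<1$, $e_i>\eta h_i$ or $W_i\sigma_i>h_i$. For $i<T$, Lemma A.1 shows that $\hat R_i$ is split on $j_i$. Write $\hat s_i$ for its threshold and $\xi_i=\hat s_i-s(\hat R_i)$ for the new error made there. From level $T$ onward, freeze $\delta_i$ and $u_i$ and set $\xi_i=0$.

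We prove the bound $O_P(r_n)$ and parts 2 and 3 for these frozen quantities, for every $k=k_n\to\infty$ with $k\le\log n$.

By (3) and Lemma 2.4(a),

$$e_{i+1}\le(1+Ch_i)e_i+|\xi_i|,\qquad u_{i+1}=u_i+\tau_i\xi_i+O(h_ie_i). \tag{A.9}$$

Lemma A.1 gives $|\xi_i|\le W_i\sigma_i+\sqrt{W_i\sigma_ie_i}$. Hence $\sqrt{e_{i+1}}\le(1+Ch_i)(\sqrt{e_i}+\sqrt{W_i\sigma_i})$. Since $\sum h_i<\infty$,

$$\max_{l\le i\le k}\sqrt{e_i}\le C\Big(\sqrt{e_l}+\sum_{l\le i<k}\sqrt{W_i\sigma_i}\Big). \tag{A.10}$$

Minkowski's and Markov's inequalities give

$$E\max_{i\le k}e_i\le C\Big(\sum_{i<k}\sqrt{\sigma_i}\Big)^2, \tag{A.11}$$

$$P(T<k)\le P\Big(\max_{i<k}e_i>\eta h_k\Big)+C\sum_{i<k}m_i^{-1/3}. \tag{A.12}$$

For $p\ne3$, the sum in (A.11) is geometric, so $E\max_{i\le k}e_i\le Cr_n$. For every $p$, the condition $K_n-k\to\infty$ implies $r_n=o(h_k)$ and $m_k\to\infty$. Once the bound $O_P(r_n)$ is known, (A.12) therefore removes the freezing. This completes the case $p\ge4$.

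**Reduction for $p\le2$.** By (A.9) and (A.11), $E|u_k-u_J|\le\varepsilon_Jr_n$ for $k\ge J$, where $\varepsilon_J\to0$ as $J\to\infty$. For fixed $J$, we have $P(T\ge J)\to1$. Linearizing $s(B)$ at the first $J$ nodes gives

$$u_J=\sum_{i<J}a_{iJ}\xi_i+o_P(r_n)$$

with deterministic coefficients. The linearized recursion also satisfies (A.9). Applying it to a unit input at level $i$ gives $a_{i,i+1}=\tau_i$ and $|a_{i,J+1}-a_{iJ}|\le Ch_J$. Hence $a_{iJ}\to a_i=\tau_i+O(h_i)$. By Lemma 2.4(c), some $a_i$ is nonzero.

To prove (4), it now suffices to show that $u_J/r_n$ has a limit law whose density is bounded uniformly over large $J$. Indeed, the left side of (4) is then at most $C\varepsilon+\varepsilon_J/\varepsilon$, and we let $J\to\infty$.

**Case $p=1$.** Put $\Lambda_B(t)=2f(t)-\mu_l-\mu_r$. Since $\Gamma_B'=-(\mu_r-\mu_l)\Lambda_B$, we have $\Lambda_B(s(B))=0$. By (R2), $\Lambda_i':=\Lambda_{R_i}'(s_i)\ne0$.

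At an empirical optimum, moving an adjacent point across the threshold while keeping the fitted values cannot reduce the squared error. Thus $2f-\hat\mu_l-\hat\mu_r$ has a zero between the two adjacent points. The largest spacing is $O_P(n^{-1}\log n)$, so

$$\Lambda_{\hat R_i}(\hat s_i)=(\hat\mu_l-\mu_l)+(\hat\mu_r-\mu_r)+o_P(n^{-1/2}).$$

The asymptotic equicontinuity supplied by (F1) gives

$$\xi_i=\frac{P_n\phi_i}{\Lambda_i'}+o_P(n^{-1/2}),\qquad \phi_i=\sum_{S\text{ child of }R_i}\frac{(f-\mu_S)1_S}{|S|}. \tag{A.13}$$

Therefore $\sqrt n\,u_J$ is asymptotically normal, with the variance of $\sum_{i<J}a_{iJ}\phi_i/\Lambda_i'$.

Let $i$ be the first index with $a_i\ne0$, and let $S$ be the sibling of $R_{i+1}$. On $S$, all later $\phi_l$ vanish. The sum is there an affine function of $f$, with slope tending to $a_i/(\Lambda_i'|S|)\ne0$. Since $f$ is nonconstant on $S$, the variance is bounded below uniformly over large $J$.

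**Case $p=2$.** Apply Lemma A.2 with $I=\{0,\dots,J-1\}$ and $N=\log n$. Define $\tilde z_i$ and $\zeta_i$ successively. Let $\sigma_i\tilde z_i$ be the value of $s(\hat R_i)-s_i$ in the linearized recursion with inputs $\sigma_l\zeta_l$, $l<i$, and put $\zeta_i=A_i(\tilde z_i)-\tilde z_i$. Since $\tilde z_i$ depends only on earlier Brownian motions, the $\zeta_i$ are independent, with laws $\beta_iZ$.

Suppose $\xi_l/\sigma_l-\zeta_l=o_P(1)$ for $l<i$. Then the center $z$ in (A.8) is $\tilde z_i+o_P(1)$. For each $a>0$, with probability tending to one, both $(\hat s_i-s_i)/\sigma_i$ and $A_i(\tilde z_i)$ lie in

$$[A_i(\tilde z_i-a)-a,\ A_i(\tilde z_i+a)+a].$$

This interval has expected length $4a$. Hence $\xi_i/\sigma_i-\zeta_i=o_P(1)$, and by induction

$$n^{1/3}u_J\Rightarrow\sum_{i<J}a_{iJ}2^{-i/6}\zeta_i.$$

Fix $i$ with $a_i\beta_i\ne0$, which exists by Lemma 2.4(c). That summand alone supplies the required density bound, by (F4).

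**Case $p=3$.** Here every $\sigma_i$ equals $\sigma=n^{-1/3}$. Take

$$L=\lceil k^{1/8}\rceil,\qquad I=\{L,\dots,k-L-1\},\qquad N=k^3,\qquad\varepsilon=1/N.$$

On $I$ we have $m_i\ge2^L$ and $h_i\le2^{-L/3}$. By (A.11) and (A.12), with probability tending to one,

$$e_L\le k^{1/3}\sigma,\qquad\max_{i\le k}e_i\le k^{5/2}\sigma,\qquad T\ge k-L.$$

Lemma A.2 therefore applies along the branch. By (3), its center $z$ at level $i$ is within $\varepsilon$ of $\bar\delta_i/\sigma$, where the bar again averages the two entries in coordinate $j_i$.

Define two comparison recursions. Start with all entries of $\delta_L^\pm$ equal to $\pm k^{1/3}$. At level $i$, replace the entry of the newly created face by

$$A_i(\bar\delta_i^\pm\pm2\varepsilon)\pm\varepsilon=\bar\delta_i^\pm+\zeta_i^\pm\pm3\varepsilon,$$

where the equality defines $\zeta_i^\pm$. Monotonicity and (A.8) give, with probability tending to one,

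$$\delta_i^-\le\delta_i/\sigma\le\delta_i^+\quad\text{entrywise, for }L\le i\le k-L.$$

The argument of $A_i$ depends only on earlier Brownian motions. For each choice of sign, the $\zeta_i^\pm$ are therefore independent, with laws $\beta_iZ$.

In either recursion, a split halves the difference between two opposite entries and changes it by at most $|\zeta_i^\pm|+3\varepsilon$. These differences are thus bounded by $2\max_I|\zeta_i^\pm|+6\varepsilon=O_P(\sqrt k)$. Since $q_i=\frac12+O(h_i)$, the interpolated displacements satisfy, uniformly in $i$,

$$u_i^\pm=\pm k^{1/3}+\sum_{L\le l<i}\tau_l\zeta_l^\pm+o_P(1).$$

Kolmogorov's inequality bounds these sums uniformly by $O_P(\sqrt k)$. The same argument applies in each coordinate. Together with the bound on differences, this gives $\max_{i\le k-L}e_i=O_P(\sqrt k\,\sigma)$.

Put

$$b_k^2=\operatorname{Var}(Z)\sum_{i<k}\tau_i^2\beta_i^2. \tag{A.14}$$

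By Lemma 2.4(c), $b_k^2\asymp k$. By Lyapunov's theorem, both $u_{k-L}^+/b_k$ and $u_{k-L}^-/b_k$ converge to $N(0,1)$. So does $u_{k-L}/(\sigma b_k)$, which lies between them with probability tending to one.

It remains to add the last $L$ levels. Applying (A.10) with $l=k-L$ gives $\max_{i\le k}e_i=O_P(\sqrt k\,\sigma)$. Then (A.9) and Lemma A.1 give

$$|u_k-u_{k-L}|=O_P(Lk^{1/4}\sigma)=o_P(\sqrt k\,\sigma).$$

This proves the normal limit, which implies (4). ∎

### A.5 Proof of Theorem 3.2

Fix $\theta>0$ and an integer $M$, and put $k=\lfloor K_n\rfloor-M$. Call $x$ *interior* if all its relative coordinates in $R_k$ lie in $(\theta,1-\theta)$. Given its node, $X$ is uniform, so it fails to be interior with probability at most $2p\theta$.

**Lower bound.** Let

$$\mathcal E=\{T\ge k,\ e_k\le\min(\eta,c\theta)h_k\}.$$

For $p\le3$, Appendix A.4 gives $\max_{i\le K_n}e_i=O_P(2^{-K_n/p})$ for the frozen errors. For $p\ge4$, (A.11) gives $E\max_{i\le k}e_i\le C2^{-M/3}h_k$. In both cases, (A.12) yields

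$$\lim_{M\to\infty}\limsup_nP(\mathcal E^c)=0.$$

On $\mathcal E$, an interior $x$ belongs to $\hat R_k$, and all earlier covariates agree. Hence $D_n(x)\ge k$. If $\mathcal E$ holds in both runs, then $D_n'(x)\ge k$ as well.

**Upper bound for $p\ge4$.** On $\mathcal E$, the node $\hat R_k$ lies in a deterministic box containing at most $C2^M$ points in expectation. Each further split removes at least one point. The probability that $\mathcal E$ holds and a path continues for $J$ levels below $\hat R_k$ is thus at most $C2^M/J$.

**Upper bound for $p\le3$.** Now $m_k\to\infty$. Work on $\mathcal E$. Let $w,\hat w$ be the first side lengths of $R_k,\hat R_k$, and let $\pi,\hat\pi$ be the relative positions of $x_1$ in them. Then $\hat\pi=\pi-u_k/\hat w$.

By (3), the empirical and exact relative split positions at level $i$ differ by $O(|\xi_i|/h_i+e_i)$. Consequently,

$$|\ln(\hat w/w)|\le C\sum_{i<k}\big(|\xi_i|/h_i+e_i\big)=O_P\Big(\sum_{i<k}m_i^{-1/6}+kr_n\Big)=o_P(1),$$

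and so

$$\hat\pi=\pi-u_k/w+o_P(1). \tag{A.15}$$

Fix $J$ and use the rescaled coordinates of level $k$. By (A.6), the empirical gain is uniformly within $o_P(1)$ of (A.4) on boxes in $Q$ with sides at least $c3^{-J}$. By induction, every split in the $J$ levels below $\hat R_k$ has relative position $\frac12+o_P(1)$. Its covariate maximizes $|f_j(x)|w_j$ up to a factor $1+o_P(1)$. With probability tending to one, each branch therefore uses covariate 1 at least $J/p-C$ times in these levels. The same statements hold in the exact tree.

If the paths of an interior $x$ agree through level $k+J$, then $\pi$ and $\hat\pi$ lie within $o_P(1)$ of one dyadic interval of length at most $C2^{-J/p}$. By (A.15),

$$|u_k|\le\big(C2^{-J/p}+o_P(1)\big)h_k.$$

Since $h_k\asymp2^{M/p}r_n$, the frozen version of (4) bounds the limiting probability of this event by $C2^{(M-J)/p}$. For two runs, the same argument applies to $u_k-u_k'$. We condition on $u_k'$ and use the uniformity in $a$ in (4).

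**Integration over $X$.** In every dimension, let $n\to\infty$, then $J\to\infty$, then $M\to\infty$. The probability that $x$ is interior and either stable depth lies outside $[k,k+J)$ tends to zero for almost every $x$. Reverse Fatou and dominated convergence allow integration over $x$. Letting $\theta\to0$ completes the proof. ∎

### A.6 Proof of Theorem 4.1

Set $m_k=2^{-k}\lceil n2^{(1-\alpha)k}\rceil$, and define $\sigma_k$ from $h_k$ and $m_k$ as before. Lemma A.1 concerns a single level and is unchanged. Lemma A.2 also holds, with independence across levels now automatic.

Since $\alpha\le1$ and $\alpha p<3$, the scale $\sigma_k$ decays geometrically. For $k\le K_n$, the size $m_k$ is at least a positive power of $n$, so $\sum_{i\le K_n}m_i^{-1/6}\to0$. Also $2^{-K_n/p}=\sigma_0$. These are the only properties of the sample sizes used for $p\le2$ in Appendices A.4 and A.5.

For every $p\ge2$, the argument given there for $p=2$ therefore applies, with $r_n=\sigma_0$ and $k\le K_n$. For $p=1$, the limits in (A.13) are now independent normal variables, and any one term with $a_i\ne0$ gives the variance lower bound. The rest of the proof is unchanged. ∎
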